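\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[a4paper,lmargin={3cm},rmargin={2cm},tmargin={2.5cm},bmargin={2.5cm}]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
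\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Dynamic stepsizes in the Proximal Alternating Minimization Algorithm: last-iterate acceleration and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bitterlich, Bo\c{t}, Csetnek and Wanka suggested that variable metrics and dynamic stepsizes may improve the convergence rates of their Proximal AMA. We study this question for the last iterate of the fully split method, with parameters prescribed in advance for a run of $N$ steps. For the primal objective the answer is negative: every rule with positive semidefinite metrics has worst-case error $\Omega(N^{-1/2}/\log^3N)$. The same bound holds for ADMM with any prescribed sequence of penalties and multiplier stepsizes. On the dual side the answer is positive. Without a proximal term in the strongly convex block, the method is the Loris--Verhoeven (or PAPC) algorithm for the dual problem. If this problem is smooth and linearly constrained, quadratically decaying stepsizes give objective error $O(N^{-2/3})$ and infeasibility $O(N^{-1})$. No prescribed rule within Tseng's stepsize bound and with positive semidefinite metrics has a better objective exponent than $2/3$. If the second block has a bounded domain, as in total variation deblurring, cubically decaying stepsizes give the optimal dual objective rate $O(N^{-1})$. Neither averaging nor momentum is used.\vspace{1ex}

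\noindent\textbf{Key Words.} Proximal AMA, ADMM, dynamic stepsizes, last iterate, lower complexity bounds, harmonic measure\vspace{1ex}

\noindent\textbf{AMS subject classification.} 65K05, 90C25, 90C60

\section{Introduction and preliminaries}\label{sec1}

Tseng's Alternating Minimization Algorithm (AMA, see \cite{tseng}) addresses the following problem.

\begin{problem}\label{prob}
Let $\HH,\GG,\KK$ be real Hilbert spaces, $f:\HH\to\R\cup\{+\infty\}$ and $g:\GG\to\R\cup\{+\infty\}$ proper, convex and lower semicontinuous functions, with $f$ being $\gamma$-strongly convex for some $\gamma>0$. Let $A:\HH\to\KK$, $A\ne0$, and $B:\GG\to\KK$ be linear and continuous, and $b\in\KK$. Consider
\begin{equation}\label{primal}
\min_{x\in\HH,\,z\in\GG} f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=b.
\end{equation}
We assume that the Lagrangian $f(x)+g(z)+\langle p,b-Ax-Bz\rangle$ has a saddle point $(x^*,z^*,p^*)$.
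\end{problem}

The second subproblem of AMA can rarely be solved in closed form. Pong \cite{pong} added a proximal term to it. Bitterlich, Bo\c{t}, Csetnek and Wanka \cite{bbcw} allowed variable metrics in both subproblems, as well as additional smooth summands in the objective, which we take to be zero. Their method reads as follows.

\begin{algorithm}[Proximal AMA]\label{alg}
Choose $(x^0,z^0,p^0)$, stepsizes $c_k>0$ and positive semidefinite operators $M_1^k$, $M_2^k$. For $k\ge0$ set
\begin{align}
x^{k+1}&=\argmin_{x\in\HH}\Big\{f(x)-\langle p^k,Ax\rangle+\frac12\|x-x^k\|^2_{M_1^k}\Big\},\label{xup}\\
z^{k+1}&\in\argmin_{z\in\GG}\Big\{g(z)-\langle p^k,Bz\rangle+\frac{c_k}2\|Ax^{k+1}+Bz-b\|^2+\frac12\|z-z^k\|^2_{M_2^k}\Big\},\label{zup}\\
p^{k+1}&=p^k+c_k(b-Ax^{k+1}-Bz^{k+1}).\label{pup}
\end{align}
\end{algorithm}

We call the method \emph{fully split} if $M_2^k=\sigma_k^{-1}\Id-c_kB^*B$ with $\sigma_k>0$. This operator is positive semidefinite exactly when $c_k\sigma_k\|B\|^2\le1$, and \eqref{zup} becomes
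\begin{equation}\label{split}
z^{k+1}=\prox_{\sigma_kg}\Big(z^k+\sigma_kB^*\big(p^k+c_k(b-Ax^{k+1}-Bz^k)\big)\Big).
\end{equation}
If also $M_1^k=0$, one obtains the algorithm of Loris and Verhoeven \cite{lv}, known as well as PDFP$^2$O \cite{chz} and PAPC \cite{dst}, applied to the dual of \eqref{primal}.

The main result of \cite{bbcw} is the weak convergence of the iterates. It assumes nonincreasing metrics, a definiteness condition and nonincreasing stepsizes in a compact subset of $(0,2\gamma/\|A\|^2)$. The first question left open there concerns rates for the iterates and the objective values, and the possibility that dynamic stepsizes improve them.

For constant parameters, methods of this family have a well-known weakness. Averages of the iterates converge in objective value at the rate $O(N^{-1})$ (see \cite{lv,dst,hy}), which is optimal for first-order methods \cite{ox}. The last iterate only has the rate $N^{-1/2}$ (see \cite{dy,davis}, and \cite{csyzz} for KKT residuals). The usual remedies build averaging or momentum into the iteration \cite{ll,tz,st,csr}. For other methods, however, a good stepsize rule is enough. It makes the last iterate of the subgradient method optimal \cite{jnn,zg} and accelerates gradient descent \cite{ap}. On bilinear problems it also accelerates gradient descent-ascent \cite{sa} and the extragradient method \cite{wzcl}, whose last iterate is slow for constant stepsizes \cite{gpdo}.

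In this paper we examine what stepsize rules can do for the last iterate of the fully split Proximal AMA. The rules are \emph{prescribed}: they may depend on the number $N$ of steps and on bounds for the data, but not on the iterates. The results are the following.

\begin{enumerate}
\item[(a)] \emph{The primal objective cannot be accelerated beyond logarithmic factors.} For every rule with $c_k\sigma_k\|B\|^2\le1$ the worst-case error is $\Omega(N^{-1/2}/\log^3N)$ (Theorem~\ref{th:obj}). The stepsizes need not be monotone or bounded, and the multiplier step may be relaxed. The same bound holds for ADMM with exact subproblems and arbitrary prescribed penalties (Corollary~\ref{cor:admm}).

\item[(b)] \emph{For $M_1^k=0$, quadratic decay accelerates the method, with the best possible exponent.} It gives $\|x^{N+1}-x^*\|^2=O(N^{-2/3})$ and a dual residual $O(N^{-1})$. If $g$ is affine, the dual objective error is $O(N^{-2/3})$ (Theorem~\ref{th:quad}). For every rule with $c_k\le2\gamma/\|A\|^2$ and $c_k\sigma_k\|B\|^2\le1$, the worst-case values of $\|x^{N+1}-x^*\|^2$ and of this objective error are $\Omega(N^{-2/3}/\log^2N)$ (Theorem~\ref{th:x}).

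\item[(c)] \emph{For $M_1^k=0$ and bounded $\dom g$, cubic decay gives the optimal dual objective rate $O(N^{-1})$} (Theorem~\ref{th:cubic}).
\end{enumerate}

In both (b) and (c), constant stepsizes cannot give an exponent better than $1/2$ (Remark~\ref{rem:const}). We are not aware of earlier lower bounds that separate the last iterate of ADMM or Proximal AMA from the ergodic rate for all prescribed stepsize sequences.

The upper bounds use a moving comparison point, an idea we take from Zamani and Glineur \cite{zg}. Here this point is infeasible, and the stepsizes are chosen so that its infeasibility telescopes. For the lower bounds we show that the last iterate of a linear problem stays away from the convex hull of the earlier iterates, and we place a convex penalty in the gap. The distance is estimated by continuing the iteration to imaginary singular values of $B$. The positivity used there is familiar from the theory of Hermite--Biehler functions and canonical systems \cite{db}.

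We close this section with notation and the tools we need. For convex analysis we follow \cite{bc}. For a self-adjoint positive semidefinite operator $M$ we write $\langle u,v\rangle_M=\langle u,Mv\rangle$ and $\|u\|_M^2=\langle u,u\rangle_M$. The dual of \eqref{primal}, written as a minimization problem, is
\begin{equation}\label{dual}
\min_{p\in\KK}\ \DD(p):=F(p)+g^*(B^*p),\qquad F(p):=f^*(A^*p)-\langle p,b\rangle.
\end{equation}
The gradient of $F$ is Lipschitz continuous with constant $L:=\|A\|^2/\gamma$. The optimality conditions give $\nabla F(p^*)=Ax^*-b=-Bz^*$ and $w^*:=B^*p^*\in\partial g(z^*)$.

If $h$ is a polynomial of degree at most $q$, $R>0$ and $\kappa\ge0$, then Bernstein's inequalities (see \cite{be,ransford}) give
\begin{equation}\label{bern}
|h'(0)|\le\frac qR\max_{[-R,R]}|h|,\qquad |h(\ii\kappa)|\le e^{q\kappa/R}\max_{[-R,R]}|h|.
\end{equation}
Let $\Phi$ be holomorphic near the half-disc $\{|a|\le R,\ \im a\ge0\}$, with $|\Phi|\le K_1$ on the diameter and $|\Phi|\le K_2$ on the arc, where $0<K_1\le K_2$. The arc has harmonic measure $\frac4\pi\arctan\frac\kappa R$ at the point $\ii\kappa$. Hence the two-constants theorem (see \cite{ransford}) gives
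\begin{equation}\label{twoconst}
|\Phi(\ii\kappa)|\le K_1(K_2/K_1)^{4\kappa/(\pi R)}\qquad\forall\kappa\in(0,R).
\end{equation}
The letter $C$ denotes positive absolute constants, which may change from line to line.

\section{Stepsize rules that accelerate the last iterate}\label{sec2}

Throughout this section we run Algorithm~\ref{alg} on Problem~\ref{prob} with
\begin{equation}\label{metrics}
M_1^k=0,\qquad M_2^k=c_kM,
\end{equation}
where $M$ is a fixed bounded, self-adjoint and positive semidefinite operator for which the subproblems \eqref{zup} are solvable. The choice $M=\lambda^{-1}\Id-B^*B$, with $\lambda>0$ and $\lambda\|B\|^2\le1$, gives the fully split method with $\sigma_k=\lambda/c_k$. The point $x^{N+1}=\nabla f^*(A^*p^N)$ involves only the stepsizes $c_0,\dots,c_{N-1}$.

The iteration satisfies
\begin{equation}\label{iter}
p^{k+1}=p^k-c_k\big(\nabla F(p^k)+Bz^{k+1}\big),\qquad w^{k+1}:=B^*p^{k+1}-c_kM(z^{k+1}-z^k)\in\partial g(z^{k+1}).
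\end{equation}
We use the nonnegative convex functions
\begin{align*}
D(p)&:=F(p)-F(p^*)+\langle Bz^*,p-p^*\rangle,\\
\Psi(p,w)&:=D(p)+g^*(w)-g^*(w^*)-\langle z^*,w-w^*\rangle,
\end{align*}
and we write $\Psi_k:=\Psi(p^k,w^k)$ and $e_k:=z^k-z^*$. Since $D(p)$ is a Bregman distance of $f^*$, whose gradient is $\gamma^{-1}$-Lipschitz continuous,
\begin{equation}\label{xD}
\frac\gamma2\|x^{k+1}-x^*\|^2\le D(p^k)\qquad\forall k\ge0.
\end{equation}

\begin{lemma}\label{lem:main}
Let $N\ge1$, $\kappa>0$ and $0<\nu_0<\dots<\nu_N$. Assume that $c_k=\kappa/(\nu_{k+1}-\nu_k)\le1/L$ for $0\le k<N$. Set
\[
\tau_k:=c_k\nu_k,\qquad\rho_j:=\tau_{j-1}\nu_{j-1}-(\nu_j-\nu_{j-1})\sum_{k=j}^{N-1}\tau_k,
\]
and define $P_0:=\nu_0(p^0-p^*)$ and $P_{k+1}:=P_k+\nu_k(p^{k+1}-p^k)$. Then for $0\le K\le N$
\begin{equation}\label{master}
\sum_{j=1}^K\rho_j\Psi_j+\frac12\|P_K\|^2\le\frac12\|P_0\|^2-\sum_{k=0}^{K-1}\tau_k\big\langle e_{k+1},\tau_k(e_{k+1}-e_k)-\kappa(e_k-e_0)\big\rangle_M.
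\end{equation}
\end{lemma}

\begin{proof}
Let $q\in\KK$ and $\omega\in\dom g^*$. By \eqref{iter}, $\nabla D(p^k)=c_k^{-1}(p^k-p^{k+1})-Be_{k+1}$. Convexity, the descent lemma and $c_kL\le1$ give
\begin{align*}
D(p^{k+1})-D(q)&\le\langle\nabla D(p^k),p^{k+1}-q\rangle+\frac L2\|p^{k+1}-p^k\|^2\\
&\le\frac{\|p^k-q\|^2-\|p^{k+1}-q\|^2}{2c_k}-\langle e_{k+1},B^*(p^{k+1}-q)\rangle.
\end{align*}
Together with $z^{k+1}\in\partial g^*(w^{k+1})$ this yields
\begin{equation}\label{onestep}
\Psi_{k+1}-\Psi(q,\omega)\le\frac{\|p^k-q\|^2-\|p^{k+1}-q\|^2}{2c_k}-\big\langle e_{k+1},c_kM(e_{k+1}-e_k)-(B^*q-\omega)\big\rangle.
\end{equation}
We apply this inequality at the convex combination
\[
(q_k,\omega_k):=\frac1{\nu_k}\Big(\nu_0(p^*,w^*)+\sum_{j=1}^k(\nu_j-\nu_{j-1})(p^j,w^j)\Big).
\]
It has three properties. First, $\nu_{k+1}(p^{k+1}-q_{k+1})=\nu_k(p^{k+1}-q_k)$, so by induction
\[
\nu_k(p^k-q_k)=P_k,\qquad\nu_k(p^{k+1}-q_k)=P_{k+1}.
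\]
Second, the choice of the stepsizes gives
\[
\nu_k(B^*q_k-\omega_k)=\sum_{j=1}^k(\nu_j-\nu_{j-1})c_{j-1}M(e_j-e_{j-1})=\kappa M(e_k-e_0).
\]
Third, $\nu_k\Psi(q_k,\omega_k)\le\sum_{j=1}^k(\nu_j-\nu_{j-1})\Psi_j$ by convexity.

Multiply \eqref{onestep} by $c_k\nu_k^2=\tau_k\nu_k$, insert these relations and sum over $k<K$. The coefficient of $\Psi_j$ is then $\tau_{j-1}\nu_{j-1}-(\nu_j-\nu_{j-1})\sum_{k=j}^{K-1}\tau_k\ge\rho_j$. Since $\Psi_j\ge0$, we obtain \eqref{master}.
\end{proof}

The first rule requires no further assumption on the problem.

\begin{theorem}\label{th:quad}
In the setting of Problem~\ref{prob} and \eqref{metrics}, let $N\ge1$, $0<c\le\gamma/\|A\|^2$ and
\[
c_k=c\,\frac{(N-k)(N-k+1)}{(N+1)^2},\qquad0\le k<N.
\]
Set $\Delta:=\big(\|p^0-p^*\|^2+c^2\|z^0-z^*\|_M^2\big)^{1/2}$. Then
\begin{equation}\label{quadrates}
\frac\gamma2\|x^{N+1}-x^*\|^2\le D(p^N)\le\frac{108\,\Delta^2}{c\,N^{2/3}},\qquad\dist\big(B^*p^N,\partial g(z^N)\big)\le\frac{8\|M\|^{1/2}\Delta}{N+1}.
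\end{equation}
If $g$ is affine, then \eqref{dual} amounts to minimizing $F(p)$ subject to $B^*p=w^*$, and
\[
\|B^*p^N-w^*\|\le\frac{8\|M\|^{1/2}\Delta}{N+1},\qquad|F(p^N)-F(p^*)|\le\frac{108\,\Delta^2}{c\,N^{2/3}}+\frac{8\|M\|^{1/2}\Delta\|z^*\|}{N+1}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:main} with $\nu_k=1/(N-k+1)$ and $\kappa=c/(N+1)^2$. Then $\tau_k=\kappa(N-k)$ and, with $r=N-j+1$,
\[
\rho_j=\frac{\kappa r}{r+1}-\frac1{r(r+1)}\cdot\frac{\kappa r(r-1)}2=\frac\kappa2.
\]
Put $Y_k:=\kappa(N-k+1)e_k$. The $k$-th summand on the right of \eqref{master} equals $\langle Y_{k+1},Y_{k+1}-Y_k+\kappa e_0\rangle_M$. Let $\delta:=\Delta/(N+1)$, so that $\|P_0\|^2+\|Y_0\|_M^2=\delta^2$ and $\kappa N\|e_0\|_M\le\delta$. For $0\le K\le N$ we obtain
\[
\kappa\sum_{j=1}^K\Psi_j+\|P_K\|^2+\|Y_K\|_M^2\le\delta^2+2\kappa\|e_0\|_M\sum_{k=1}^K\|Y_k\|_M.
\]
Let $X^2$, with $X\ge0$, be the maximum of the left-hand side over $K$. Then $X^2\le\delta^2+2\delta X$, hence $X\le(1+\sqrt2)\delta$. Therefore
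\begin{equation}\label{energy}
\sum_{j=1}^N\Psi_j\le\frac{6\Delta^2}c,\qquad\|P_k\|^2+\|Y_k\|_M^2\le6\delta^2\quad(0\le k\le N).
\end{equation}
Since $B^*p^N-w^N=2\kappa M(e_N-e_{N-1})=M(2Y_N-Y_{N-1})$ and $3\sqrt6<8$, the residual estimate in \eqref{quadrates} follows.

For $j<N$, summation by parts gives
\[
p^N-p^j=\sum_{k=j}^{N-1}(N-k+1)(P_{k+1}-P_k)=2P_N-(N-j+1)P_j+\sum_{k=j+1}^{N-1}P_k.
\]
Hence $\|p^N-p^j\|^2\le24(N-j+1)^2\delta^2$ for all $j\le N$. Let $n:=\lceil N^{2/3}\rceil\le N$. By \eqref{energy}, some $j\in\{N-n+1,\dots,N\}$ satisfies $D(p^j)\le\Psi_j\le6\Delta^2/(cn)$. As $D\ge0$, we have $\|\nabla D\|^2\le2LD$. The descent lemma then gives
\[
D(p^N)\le2D(p^j)+L\|p^N-p^j\|^2\le\frac{\Delta^2}c\Big(\frac{12}n+\frac{24n^2}{(N+1)^2}\Big)\le\frac{108\,\Delta^2}{c\,N^{2/3}},
\]
where we used $N^{2/3}\le n\le2N^{2/3}$. In view of \eqref{xD}, this proves \eqref{quadrates}.

If $g$ is affine, then $\partial g\equiv\{w^*\}$ and $F(p^N)-F(p^*)=D(p^N)-\langle z^*,B^*p^N-w^*\rangle$. This gives the last assertion.
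\end{proof}

When the second block is bounded, a faster decay gives the last iterate the ergodic rate.

\begin{theorem}\label{th:cubic}
In the setting of Problem~\ref{prob} and \eqref{metrics}, assume that $z^0\in\dom g$ and
\[
d_g:=\sup\{\|z-z'\|_M:z,z'\in\dom g\}<+\infty.
\]
Let $N\ge1$, $0<c\le\gamma/\|A\|^2$ and
\[
c_k=c\,\frac{(N-k)(N-k+1)(N-k+2)}{N(N+1)(N+2)},\qquad0\le k<N.
\]
Then
\[
\frac\gamma2\|x^{N+1}-x^*\|^2\le\DD(p^N)-\DD(p^*)\le\frac1{N+2}\Big(\frac3c\|p^0-p^*\|^2+12\,c\,d_g^2\Big).
\]
\end{theorem}

\begin{proof}
Let $\eta:=c/(N(N+1)(N+2))$. Apply Lemma~\ref{lem:main} with $K=N$, $\kappa=2\eta$ and $\nu_k=1/((N-k+1)(N-k+2))$. Then $\tau_k=\eta(N-k)$ and, with $r=N-j+1$,
\[
\rho_j=\frac{\eta r}{(r+1)(r+2)}-\frac2{r(r+1)(r+2)}\cdot\frac{\eta r(r-1)}2=\frac\eta{(r+1)(r+2)}.
\]
In particular, $\rho_j>0$ and $\rho_N=\eta/6$. All $z^k$ and $z^*$ belong to $\dom g$, so
\[
-\tau_k\big\langle e_{k+1},\tau_k(e_{k+1}-e_k)-\kappa(e_k-e_0)\big\rangle_M\le\frac{\tau_k^2}2\big(\|e_k\|_M^2-\|e_{k+1}\|_M^2\big)+\kappa\tau_kd_g^2.
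\]
Since $(\tau_k)$ decreases, these terms sum to at most $\frac12\eta^2N^2d_g^2+\eta^2N(N+1)d_g^2$. Thus
\[
\Psi_N\le\frac{3\nu_0^2}\eta\|p^0-p^*\|^2+9\eta N(N+1)d_g^2\le\frac1{N+2}\Big(\frac3c\|p^0-p^*\|^2+9\,c\,d_g^2\Big).
\]
By the definition of the conjugate,
\[
\DD(p^N)-\DD(p^*)=\Psi(p^N,B^*p^N)\le\Psi_N+\sup_{z\in\dom g}\langle z-z^*,B^*p^N-w^N\rangle\le\Psi_N+c_{N-1}d_g^2.
\]
Finally, $c_{N-1}=6\eta\le3c/(N+2)$. The left-hand inequality of the theorem follows from \eqref{xD} and $D(p^N)\le\Psi(p^N,B^*p^N)$.
\end{proof}

\begin{remark}
In the deblurring experiment of \cite{bbcw}, $g$ is the indicator function of a product of intervals or discs, the multiplier $p^k$ is the reconstructed image, and $\DD$ is the least squares term plus the total variation. Theorem~\ref{th:cubic} gives the rate $O(N^{-1})$ for this objective at the final image, with the cost per iteration unchanged. For problems of the form \eqref{dual} with bounded $\dom g$, no first-order method has a better dimension-free order \cite{ox}.
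\end{remark}

\section{Lower bounds for prescribed stepsize rules}\label{sec3}

We call an instance of Problem~\ref{prob}, together with a starting point, \emph{normalized} if the spaces are finite dimensional, $\gamma=1$, $\|A\|\le1$, $\|B\|\le1$, $b=0$, the origin is a saddle point, $f(0)=g(0)=0$, and
\[
x^0=0,\qquad\|z^0\|\le1,\qquad\|p^0\|\le1.
\]
A prescribed rule for this class is a list of parameters for the $N$ steps. Knowing $\|A\|$ and $\|B\|$ exactly does not help, since both can be made equal to $1$ by adding independent scalar blocks that start at their solution.

\subsection{A linear recursion}

Let $n\ge1$ and $T\ge1$. Let $s_k,t_k,\alpha_k,\beta_k\ge0$, for $1\le k\le n$, satisfy $s_n>0$ and $\sum_{k=1}^n(\alpha_k+\beta_k)\le T$. Set
\[
R:=\frac1{4\sqrt T},\qquad m_k:=\sum_{l=k+1}^ns_l,\qquad Q_k:=\sum_{l=k+1}^nt_lm_l.
\]
Let $j\ge0$ be the smallest index with $Q_j\le8T$, and put $m:=m_j$. Since $Q_{n-1}=0$, we have $j<n$ and $m>0$.

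Given a symmetric operator $W$ on a Euclidean space $E$, a vector $y\in E$ and real numbers $\varepsilon_k$, consider for $1\le k\le n$ the recursion
\begin{equation}\label{rec}
\begin{aligned}
\hat u_k&=(\Id-\alpha_kW^2)u_{k-1}+s_kWv_{k-1},\qquad u_k=\hat u_k-\varepsilon_ky,\\
v_k&=(\Id-\beta_kW^2)v_{k-1}-t_kWu_k.
\end{aligned}
\end{equation}
In the applications, $\varepsilon_ky$ is the correction caused by a convex function that vanishes on a half-space.

\begin{proposition}\label{prop:wall}
There exist $E$, a symmetric $W$ with $\|W\|\le R$, unit vectors $u_0,v_0,y\in E$ and numbers $\vartheta\ge0$, $d>0$ with the following properties.
\begin{enumerate}
\item[(i)] We have
\[
d^2\ge\frac m{C\sqrt T\log^3(n+2)}.
\]
If $j=0$, this holds with $\max\{m,1\}$ in place of $m$.
\item[(ii)] Suppose that in \eqref{rec} we have $\varepsilon_k=0$ whenever $\langle y,\hat u_k\rangle\le\vartheta$, and that $\sum_{k>j}|\varepsilon_k|\le d/6$. Then $\langle y,u_n\rangle\ge\vartheta+d/2$.
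\end{enumerate}
\end{proposition}

\begin{proof}
In Steps 1--4, $u_k$ and $v_k$ denote the complex polynomials in $a$ defined by $u_0=\ii$, $v_0=1$ and
\begin{equation}\label{scalar}
u_k=(1-\alpha_ka^2)u_{k-1}+s_kav_{k-1},\qquad v_k=(1-\beta_ka^2)v_{k-1}-t_kau_k.
\end{equation}
By induction, $\deg u_k\le2k$ and $\deg v_k\le2k+1$.

We first split the $j$-th step. If $j\ge1$, then $Q_j\le8T<Q_j+t_jm$, so there is $t'\in[0,t_j]$ with $Q_j+t'm=8T$. If $j=0$, let $t':=0$. In both cases set
\[
Q:=Q_j+t'm,\qquad U:=u_j,\qquad V:=v_j+t'au_j.
\]
Thus $R^2Q\le1/2$, with equality if $j\ge1$. The pair $(U,V)$ results from $j$ steps of \eqref{scalar} with $t_k$ replaced by $\tilde t_k$, where $\tilde t_k:=t_k$ for $k<j$ and $\tilde t_j:=t_j-t'$. Put
\[
\bar s:=\sum_{k=1}^js_k,\qquad\bar t:=\sum_{k=1}^j\tilde t_k,\qquad\Gamma:=1+R\bar s+Rm(1+R\bar t).
\]
Let $\mathcal C:=u_n-\conv\{0,u_1,\dots,u_j\}$. Our aim is a lower bound for $\max_{[-R,R]}|h|$ that is uniform over $h\in\mathcal C$.

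\medskip\noindent\emph{Step 1: the final stage is stable.} Let $|a|\le R$, $k\le n$ and $t\ge0$ with $tm_k+Q_k\le8T$. Let $(u_l',v_l')_{l\ge k}$ be the solution of \eqref{scalar} that starts from $(u_k',v_k')=(U',V'-taU')$, where $U',V'\in\mathbb C$. We claim that
\begin{equation}\label{stable}
|u_n'|\le3\big(|U'|+Rm_k|V'|\big).
\end{equation}
Let $X:=\max_{l\ge k}|u_l'|$, $\Lambda_1:=\prod_l(1+\alpha_lR^2)$ and $\Lambda_2:=\prod_l(1+\beta_lR^2)$, so that $\Lambda_1\Lambda_2\le e^{1/16}$. The second recursion gives $|v_l'|\le\Lambda_2\big(|V'|+RX(t+t_{k+1}+\dots+t_l)\big)$. The first one then gives
\[
X\le\Lambda_1\Big(|U'|+R\sum_{l>k}s_l|v_{l-1}'|\Big)\le e^{1/16}\big(|U'|+Rm_k|V'|+R^2(tm_k+Q_k)X\big).
\]
Since $R^2(tm_k+Q_k)\le1/2$, this implies \eqref{stable}.

\medskip\noindent\emph{Step 2: bounds in the upper half-disc.} Let $|a|\le R$ and $\im a\ge0$. Let $\chi$ be any product of factors $(1-\alpha_ka^2)^{\pm1}$ and $(1-\beta_ka^2)^{\pm1}$ in which each $\alpha_k$ and each $\beta_k$ occurs at most once. From $R^2T=1/16$ we get $|\log\chi|\le1/15$ and $|a\chi'/\chi|\le2/15$. Hence $1/2\le|\chi|\le2$ and $|(a\chi)'-1|\le1/2$. As $a\chi$ is real on the real axis, integration along a vertical segment gives
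\begin{equation}\label{herglotz}
\im(a\chi(a))\ge\tfrac12\im a.
\end{equation}
In the $j$ steps that lead to $(U,V)$, divide the two components after step $k$ by $\prod_{l\le k}(1-\alpha_la^2)$ and $\prod_{l\le k}(1-\beta_la^2)$, respectively. The resulting quantities satisfy
\begin{equation}\label{shear}
\tilde u_k=\tilde u_{k-1}+s_ka\chi_{k,1}\tilde v_{k-1},\qquad\tilde v_k=\tilde v_{k-1}-\tilde t_ka\chi_{k,2}\tilde u_k,
\end{equation}
with products $\chi_{k,1},\chi_{k,2}$ of the above kind. The first update increases $\im(\tilde u\,\overline{\tilde v})$ by $s_k\im(a\chi_{k,1})|\tilde v_{k-1}|^2$, and the second by $\tilde t_k\im(a\chi_{k,2})|\tilde u_k|^2$. The initial value is $1$. By \eqref{herglotz},
\begin{equation}\label{J}
2|UV|\ge J:=\im\big(\tilde u_j\overline{\tilde v_j}\big)\ge1+\frac{\im a}2\sum_{k=1}^j\big(s_k|\tilde v_{k-1}|^2+\tilde t_k|\tilde u_k|^2\big).
\end{equation}
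In particular, $|UV|\ge1/2$ on the closed half-disc.

Now let $\im a>0$. By \eqref{shear}, \eqref{J} and the Cauchy--Schwarz inequality,
\[
\max_{k\le j}|\tilde u_k|\le1+2R\sqrt{2\bar sJ/\im a},\qquad|\tilde v_j|\le1+2R\sqrt{2\bar tJ/\im a}.
\]
By Step 1 with $k=j$ and $t=t'$, every $h\in\mathcal C$ satisfies $|h|\le4\max_{k\le j}|u_k|+3Rm|V|$. Using $J\ge1$ and $R/\im a\ge1$, we conclude that
\begin{equation}\label{arc}
|h(a)|^2\le C\,\Gamma^2\,\frac R{\im a}\,|U(a)V(a)|.
\end{equation}

\medskip\noindent\emph{Step 3: the imaginary axis.} Let $a=\ii\kappa$ with $\kappa>0$. In the variables $(u_k/\ii,v_k)$, the recursion \eqref{scalar} has the coefficients $1+\alpha_k\kappa^2$, $s_k\kappa$, $1+\beta_k\kappa^2$ and $t_k\kappa$, and it starts from $(1,1)$. Both sequences are therefore real and nondecreasing. Moreover, $V$ is real and
\begin{equation}\label{UV}
|U|\ge1+\kappa\bar s,\qquad V\ge1+\kappa\bar t.
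\end{equation}
For $l\ge j$ we have $v_l\ge V+\kappa|U|(t'+t_{j+1}+\dots+t_l)$. Hence every $h\in\mathcal C$ satisfies
\begin{equation}\label{imag}
|h(\ii\kappa)|\ge|u_n|-|u_j|\ge\kappa\sum_{l>j}s_lv_{l-1}\ge\kappa mV+\kappa^2Q|U|.
\end{equation}

\medskip\noindent\emph{Step 4: back to the real axis.} Fix $h\in\mathcal C$ and let $H:=\max_{[-R,R]}|h|$. We show that $H^2$ obeys the bound claimed for $d^2$ in (i).

If $j=0$ and $Rm<1$, then $h=u_n$ and $H^2\ge|u_n(0)|^2=1\ge R\max\{m,1\}$, as required. Assume from now on that $j\ge1$, or that $j=0$ and $Rm\ge1$. In the latter case $m\ge1$, $\bar s=\bar t=0$ and $|U|=V=1$.

By \eqref{bern}, \eqref{UV} and \eqref{imag} with $\kappa=R/n$,
\[
e^2H\ge\frac{Rm(1+R\bar t)}{n^2}+R^2Q\,\frac{1+R\bar s}{n^3}.
\]
In both cases this gives $\Gamma\le Cn^3H$. By \eqref{J}, the function
\[
\Phi(a):=\Big(1-\frac{a^2}{R^2}\Big)\frac{h(a)^2}{U(a)V(a)}
\]
is holomorphic near the closed upper half-disc, and $|\Phi|\le2H^2$ on the diameter. On the arc we have $|1-a^2/R^2|=2\im a/R$, so \eqref{arc} gives $|\Phi|\le C\Gamma^2\le Cn^6H^2$ there. For $\kappa:=R/\log(n+2)$ the factor $n^{24\kappa/(\pi R)}$ is bounded by $e^{24/\pi}$. Thus \eqref{twoconst} yields
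\[
|\Phi(\ii\kappa)|\le CH^2.
\]
On the other hand, if $j\ge1$, then \eqref{imag} and the inequality between the arithmetic and geometric means give $|\Phi(\ii\kappa)|\ge4\kappa^3mQ=2\kappa^3m/R^2$. If $j=0$ and $Rm\ge1$, then \eqref{imag} gives $|\Phi(\ii\kappa)|\ge\kappa^2m^2\ge\kappa^3m/R^2$. In both cases
\[
H^2\ge\frac{Rm}{C\log^3(n+2)}.
\]

\medskip\noindent\emph{Step 5: construction of the space.} The set $\mathcal C$ is compact and convex. The expression $\int|h|^2\,d\mu$ is continuous and convex in $h\in\mathcal C$, and affine in the finitely supported probability measure $\mu$ on $[-R,R]$. By the minimax theorem \cite{fan},
\[
\sup_\mu\min_{h\in\mathcal C}\int|h|^2\,d\mu=\min_{h\in\mathcal C}\max_{[-R,R]}|h|^2.
\]
Choose $\mu$ such that $d^2:=\min_{h\in\mathcal C}\int|h|^2\,d\mu$ is at least half of this value. By Step 4, (i) holds.

Let $E$ be the space of complex functions on the support of $\mu$, with the real inner product $\re\int\varphi\overline\psi\,d\mu$, and let $W$ be multiplication by $a$. The constants $u_0=\ii$ and $v_0=1$ are unit vectors. Denote by $u_k^\circ$ the restrictions of the polynomials $u_k$. They are the iterates of \eqref{rec} when all $\varepsilon_k$ vanish.

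Let $\pi$ be the projection of $u_n^\circ$ onto $\conv\{0,u_1^\circ,\dots,u_j^\circ\}$. Put $y:=(u_n^\circ-\pi)/d$ and $\vartheta:=\langle y,\pi\rangle$. Then $\|y\|=1$, and the characterization of the projection gives
\[
\vartheta\ge0,\qquad\langle y,u_k^\circ\rangle\le\vartheta\quad(1\le k\le j),\qquad\langle y,u_n^\circ\rangle=\vartheta+d.
\]
Consider a sequence as in (ii). By induction, $\hat u_k=u_k^\circ$ and $\varepsilon_k=0$ for $k\le j$. For $k>j$ we have $t_km_k+Q_k=Q_{k-1}\le8T$. Apply \eqref{stable} with $t=t_k$ and $V'=0$ at each point of the support. It shows that the correction $\varepsilon_ky$ changes $u_n$ by a vector of norm at most $3|\varepsilon_k|$. By linearity, $\|u_n-u_n^\circ\|\le d/2$, which proves (ii).
\end{proof}

\subsection{The primal objective}

Here we allow the relaxed multiplier step proposed for study in \cite{bbcw}, with arbitrary factors $\theta_k>0$:
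\begin{equation}\label{relax}
p^{k+1}=p^k+\theta_kc_k(b-Ax^{k+1}-Bz^{k+1}).
\end{equation}

\begin{theorem}\label{th:obj}
Let $N\ge1$. For $0\le k<N$, let $c_k,\sigma_k,\theta_k>0$ be arbitrary and let $M_1^k$ be nonnegative multiples of the identity. There is a normalized instance on which the iteration \eqref{xup}, \eqref{split}, \eqref{relax} satisfies
\[
f(x^N)+g(z^N)-f(x^*)-g(z^*)\ge\frac1{C\big(1+\sum_{k<N}c_k\sigma_k\big)^{1/2}\log^3(N+2)}.
\]
In particular, if $c_k\sigma_k\le1$ for all $k$, the error is at least $1/\big(C\sqrt N\log^3(N+2)\big)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:wall} with $n=N$, $T=1+\sum_{k<N}c_k\sigma_k$ and
\[
s_k=\sigma_{k-1},\qquad t_k=\theta_{k-1}c_{k-1},\qquad\alpha_k=c_{k-1}\sigma_{k-1},\qquad\beta_k=0.
\]
Take $\HH=\R$, $\GG=E$, $\KK=E\times\R$, $Ax=(0,x)$, $Bz=(Wz,0)$ and
\[
f(x)=\frac12x^2,\qquad g(z)=\frac d{6m}\max\{0,\langle y,z\rangle-\vartheta\}.
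\]
Start from $x^0=0$, $z^0=u_0$ and $p^0=(v_0,0)$. Since $\vartheta\ge0$, this instance is normalized.

The variable $x^k$ and the second component of $p^k$ remain zero. The operator $\prox_{s_kg}$ maps $\hat u$ to $\hat u-\varepsilon y$ with $0\le\varepsilon\le s_kd/(6m)$, and $\varepsilon=0$ if $\langle y,\hat u\rangle\le\vartheta$. Hence $z^k=u_k$ and $p^k=(v_k,0)$ for a sequence \eqref{rec} that satisfies the hypotheses of Proposition~\ref{prop:wall}(ii). It follows that $g(z^N)\ge d^2/(12m)$, and Proposition~\ref{prop:wall}(i) completes the proof.
\end{proof}

ADMM is obtained from Algorithm~\ref{alg} by taking $M_1^k=0$ and $M_2^k=0$ and adding $\frac{c_k}2\|Ax+Bz^k-b\|^2$ to the objective in \eqref{xup}. It does not require strong convexity. The lower bound transfers to it by a lifting of the kind used in \cite{ov}.

\begin{corollary}\label{cor:admm}
Let $N\ge1$ and let $c_k,\theta_k>0$, $0\le k<N$, be arbitrary. There is a finite dimensional problem of the form \eqref{primal} with $f=0$, a real-valued convex piecewise affine $g$, isometries $A$ and $B$, and a saddle point at the origin, for which the following holds. For some starting point with $\|z^0\|=\|p^0\|=1$, ADMM with the multiplier step \eqref{relax} satisfies
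\[
f(x^N)+g(z^N)-f(x^*)-g(z^*)\ge\frac1{C\sqrt N\log^3(N+2)}.
\]
\end{corollary}

\begin{proof}
Take $E,W,g,u_0,v_0$ from the preceding proof, with $\sigma_k=1/c_k$. Let $W':=(\Id-W^2)^{1/2}$, $\HH=\GG=E$, $\KK=E\times E$, $b=0$ and
\[
Ax=(0,-x),\qquad Bz=(Wz,W'z).
\]
Write $p^k=(p_1^k,p_2^k)$, and start from $z^0=u_0$ and $p^0=(v_0,0)$. The first subproblem gives $x^{k+1}=W'z^k-p_2^k/c_k$. Up to a constant, the objective of the second subproblem is then
\[
g(z)-\langle p_1^k,Wz\rangle+\frac{c_k}2\|Wz\|^2+\frac{c_k}2\|W'(z-z^k)\|^2.
\]
Therefore
\[
z^{k+1}=\prox_{\sigma_kg}\big((\Id-W^2)z^k+\sigma_kWp_1^k\big),\qquad p_1^{k+1}=p_1^k-\theta_kc_kWz^{k+1}.
\]
This is the iteration in the proof of Theorem~\ref{th:obj}.
\end{proof}

\subsection{Optimality of the quadratic decay}

On normalized instances, Theorem~\ref{th:quad} with $c=1$ and $M=\Id-B^*B$ gives a rule with $c_k\le1$, $c_k\sigma_k=1$ and $\|x^{N+1}-x^*\|^2\le432N^{-2/3}$. We now show that the exponent cannot be improved. The proof uses two instances. One is hard if the stepsizes $\sigma_k$ are small in total, the other if they are large.

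\begin{theorem}\label{th:x}
Let $N\ge1$, and let $c_k,\sigma_k>0$ satisfy $c_k\le2$ and $c_k\sigma_k\le1$ for $0\le k<N$. There is a normalized instance with $g=0$ on which the fully split Algorithm~\ref{alg} with $M_1^k=0$ satisfies
\[
F(p^N)-F(p^*)\ge\frac12\|x^{N+1}-x^*\|^2\ge\frac1{C\,N^{2/3}\log^2(N+3)}.
\]
\end{theorem}

\begin{proof}
Since $z^*=0$, the first inequality is \eqref{xD}. Put
\[
\bar c_k:=\sum_{l=k}^{N-1}c_l,\qquad S:=\sum_{k=0}^{N-1}\sigma_k\min\{1,\bar c_k\}.
\]

\noindent\emph{First instance.} We show that for every $T\ge\max\{N,S\}$ there is an instance with
\begin{equation}\label{lb1}
\|x^{N+1}\|^2\ge\frac1{C\sqrt T\log^3(N+3)}.
\end{equation}
Apply Proposition~\ref{prop:wall} with $n=N+1$, all $\alpha_k=0$, $s_1=t_n=\beta_n=0$ and
\[
s_{k+1}=c_{k-1},\qquad t_k=\sigma_{k-1},\qquad\beta_k=c_{k-1}\sigma_{k-1}\qquad(1\le k\le N).
\]
Then $m_k=\bar c_{k-1}$ for $1\le k\le N$. If $j\ge1$ and $m\le1$, then $Q_{j-1}\le S\le T$, which contradicts the choice of $j$. Hence the estimate in Proposition~\ref{prop:wall}(i) holds with $\max\{m,1\}$ in all cases.

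Let $\delta:=(3\max\{m,1\})^{-1/2}$. Take $\HH=\R$, $\GG=\KK=E$, $Ax=\delta xy$, $B=W$, $g=0$ and
\[
f(x)=\tfrac12x^2+\delta\vartheta x\quad\text{for }0\le x\le\delta d/2,\qquad f(x)=+\infty\quad\text{otherwise}.
\]
With $p^0=u_0$ and $z^0=-v_0$ this instance is normalized. The point $x^{k+1}$ is the projection of $\delta(\langle y,p^k\rangle-\vartheta)$ onto $[0,\delta d/2]$.

By \eqref{split} and \eqref{pup}, the iteration has the form \eqref{rec} with
\[
\hat u_k=p^{k-1},\qquad\varepsilon_k=c_{k-1}\delta x^k,\qquad v_k=-z^k\qquad(1\le k\le N),
\]
and with $\varepsilon_n=0$, $u_n=p^N$. Here $\varepsilon_k=0$ whenever $\langle y,\hat u_k\rangle\le\vartheta$, and $\sum_{k>j}|\varepsilon_k|\le m\delta^2d/2\le d/6$. Thus $\langle y,p^N\rangle\ge\vartheta+d/2$, so $x^{N+1}=\delta d/2$. This proves \eqref{lb1}.

\medskip\noindent\emph{Second instance.} We show that for $S\ge1$ there is an instance with
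\begin{equation}\label{lb2}
\|x^{N+1}\|^2\ge\frac S{1000N^2}.
\end{equation}
Let $\epsilon:=1/(2\sqrt S)$ and $a\in[-1/2,1/2]$. Take $\HH=\GG=\R$, $\KK=\R^2$, $f(x)=x^2/2$, $g=0$ and
\[
Ax=(0,x/\sqrt2),\qquad Bz=(az,\epsilon z),\qquad z^0=0,\qquad p^0=(1,0).
\]
This instance is normalized. Writing $p^k=(\xi_k,\eta_k)$, we have $x^{k+1}=\eta_k/\sqrt2$ and
\begin{align*}
z^{k+1}&=z^k+\sigma_k\big(a\xi_k+\epsilon(1-c_k/2)\eta_k-c_k(a^2+\epsilon^2)z^k\big),\\
\xi_{k+1}&=\xi_k-c_kaz^{k+1},\qquad\eta_{k+1}=(1-c_k/2)\eta_k-c_k\epsilon z^{k+1}.
\end{align*}
So $\eta_N$ is a polynomial in $a$ of degree at most $2N$. At $a=0$ we have $\xi_k=1$ and $z^k=\eta_k=0$.

Let $\zeta_k$ and $-\epsilon h_k$ be the derivatives of $z^k$ and $\eta_k$ with respect to $a$ at $0$, and let $\delta_k:=\zeta_{k+1}-\zeta_k$. Then $\zeta_0=h_0=0$ and
\[
\delta_k=\sigma_k(1-\epsilon^2\hat h_k),\qquad\hat h_k:=(1-c_k/2)h_k+c_k\zeta_k,\qquad h_{k+1}=\hat h_k+c_k\delta_k.
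\]
With $\omega_{l,k}:=2-2\prod_{r=l}^{k-1}(1-c_r/2)$, induction gives
\[
h_k=\sum_{l<k}\omega_{l,k}\delta_l,\qquad\hat h_k=\sum_{l<k}\omega_{l,k+1}\delta_l.
\]
Since $0<c_r\le2$, we have for $l<k\le N$
\[
0\le\omega_{l,k}\le2\min\{1,\bar c_l\},\qquad\omega_{l,N}\ge2\big(1-e^{-\bar c_l/2}\big)\ge\tfrac34\min\{1,\bar c_l\}.
\]
If $\sigma_l/2\le\delta_l\le\sigma_l$ for all $l<k$, then $0\le\epsilon^2\hat h_k\le2\epsilon^2S=1/2$, so the same bounds hold for $l=k$. They therefore hold for all $l$. This gives $h_N\ge3S/8$ and $|\eta_N'(0)|\ge3\sqrt S/16$. By the first inequality in \eqref{bern}, some $a\in[-1/2,1/2]$ satisfies $|\eta_N(a)|\ge3\sqrt S/(64N)$. This proves \eqref{lb2}.

\medskip\noindent\emph{Conclusion.} Let $T:=N+N^{4/3}/\log^2(N+3)$, and note that $T\le CN^{4/3}/\log^2(N+3)$. If $S\le T$, the assertion follows from \eqref{lb1}. If $S>T$, it follows from \eqref{lb2}.
\end{proof}

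\begin{remark}\label{rem:const}
The rates of Section~\ref{sec2} cannot be reached with constant stepsizes. Fix $c,\sigma>0$ with $c\le2$ and $c\sigma\le1$. Then $S\le\sigma N$, and \eqref{lb1} shows that the worst-case value of $\|x^{N+1}-x^*\|^2$ is $\Omega(N^{-1/2}/\log^3N)$.

For bounded $\dom g$, use the spaces and the function $f$ from the proof of Theorem~\ref{th:obj}, with $E=\mathbb C$, $W=a\Id$, $a=1/(4\sqrt N)$, $u_0=\ii$ and $v_0=1$. For $g=0$ the quantity $|v_k|^2/c+(1/\sigma-ca^2)|u_k|^2$ is nonincreasing. So the points $z^k=u_k$ stay in a disc about the origin whose radius $\varrho$ depends only on $c$ and $\sigma$. Taking for $g$ the indicator function of this disc leaves the iterates unchanged. Since $\im(u_N\overline{v_N})=(1-c\sigma a^2)^N\ge15/16$, we obtain
\[
\DD(p^N)-\DD(p^*)=\varrho a|v_N|\ge a|u_Nv_N|\ge\frac1{5\sqrt N}.
\]
\end{remark}

\begin{remark}
The assumption $M_1^k=0$ cannot be dropped from the bound for $x^{N+1}$ in Theorem~\ref{th:x}. Take $M_1^k=\gamma k\Id$, a constant metric $M_2$ and a constant stepsize $c\le\gamma/\|A\|^2$. The usual monotonicity argument shows that
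\[
c^{-1}\|p^k-p^*\|^2+\|z^k-z^*\|^2_{M_2}+\gamma k\|x^k-x^*\|^2
\]
is nonincreasing, so that $\|x^k-x^*\|^2=O(1/k)$. This is the familiar use of strong convexity from \cite{cp}. Theorem~\ref{th:obj} does cover such metrics, so they do not improve the exponent for the primal objective.
\end{remark}

\section{Conclusions and further research}\label{sec4}

The effect of prescribed dynamic stepsizes on the last iterate of the fully split Proximal AMA depends on what is measured. For the primal objective, no rule with positive semidefinite metrics improves the exponent $1/2$, and no prescribed penalty rule does so for ADMM. For the dual objective and $M_1^k=0$, the best exponent within Tseng's stepsize bound is $2/3$ when $g$ is affine, and it is $1$ when $\dom g$ is bounded. Both are attained by explicit decreasing rules.

The following questions remain open.

(1) Can the logarithmic factors in Theorems~\ref{th:obj} and~\ref{th:x} be removed? They enter only through Step 4 in the proof of Proposition~\ref{prop:wall}.

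(2) Do the lower bounds extend to adaptive rules, such as residual balancing? Our instances are constructed after the stepsizes have been fixed.

(3) Can occasional long steps, which make $M_2^k$ indefinite, accelerate the primal objective? By Theorem~\ref{th:obj}, the rate $O(N^{-1})$ would require $\sum_{k<N}c_k\sigma_k=\Omega(N^2/\log^6N)$.

(4) Can the rates of Section~\ref{sec2} be obtained without knowing $N$ in advance, or in the presence of the explicit gradient steps allowed in \cite{bbcw}?

\end{document}
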